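# A No-Show Paradox for Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of incentives in federated learning usually assume that an agent's own data cannot hurt her. We show that in general no accurate learning rule can guarantee this, even when all data are labeled by one hypothesis from a class of small VC dimension. Say that a rule satisfies *participation* if contributing never increases an agent's expected error on her own distribution. For every $m$, we construct a class of VC dimension $O(m)$ on which every such rule has worst-case error at least $1/2$, however many agents contribute $m$ examples each. The relation between $m$ and the VC dimension is tight up to a constant. For unions of four intervals, we give polynomial lower bounds on both the harm done by an accurate rule and the accuracy lost to participation. Finally, suppose that participation is required for single examples and arbitrary label distributions. Then a class is learnable if and only if it embeds in halfspaces with a positive margin.

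## 1 Introduction

Consider hospitals that train one diagnostic model and release it to everyone. Each hospital cares about the model's accuracy on its own patients. A hospital may be reluctant to contribute because data are expensive. One expects, however, that if its data were free and correctly labeled, handing them over could only help it.

This expectation is built into the theory of incentives in federated learning developed by Shao (2024, Chapter 4), following Blum, Haghtalab, Phillips and Shao (2021). There, an agent's utility is the expected accuracy of the shared model on her distribution. Utilities are assumed to be non-decreasing in the contributions, and the theorem guaranteeing a stable equilibrium requires each utility to increase in the agent's own contribution. These conditions are verified for linear and coverage utilities. For general PAC learning, the thesis exhibits a particular learner for which no equilibrium exists.

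The designer is free to choose the learner, so one might hope to recover the conditions for all VC classes by choosing it well. There is evidence for this hope. With a single data source, every learner can be converted into one whose expected error never increases with the sample size (Bousquet et al., 2022). In collaborative active learning, individual rationality costs no additional queries (Shao, 2024, Chapter 6). We therefore ask:

> **Does every learnable class have a learning rule under which an agent's own data never hurt her?**

The answer is no. Our lower bounds apply to randomized and improper rules that know the number of agents and the owner of every example.

**Related work.** Collaborative PAC learning was introduced by Blum et al. (2017). Procaccia, Shao and Shapira (2025) study contribution games under empirical risk minimization (ERM), and show that equilibria may be absent or inefficient. Karimireddy, Guo and Jordan (2022) create incentives by giving different models to different agents. We keep one public model, allow no payments, and quantify over all learning rules.

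The closest positive result is the monotone learning theorem of Bousquet et al. (2022), which extends Pestov (2022). It covers the case in which all agents have the same distribution. Shen, Raji and Chen (2024) document that adding data from *other* sources can hurt. In our examples, the harmful data come from the very distribution on which the model is evaluated.

We borrow the terms *participation* and *no-show paradox* from voting theory (Fishburn and Brams, 1983; Moulin, 1988). Our reduction to order-invariant rules adapts the use of Ramsey's theorem by Alon et al. (2019). Margins also govern non-interactive locally private learning (Daniely and Feldman, 2019). Our positive result uses U-statistics (Hoeffding, 1948) and random hyperplane rounding (Goemans and Williamson, 1995).

## 2 Model

Let $\mathcal X$ be a domain and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ a hypothesis class. There are $k$ agents. Agent $i$ has a distribution $D_i$ over $\mathcal X\times\{\pm1\}$. She is either *present*, contributing an independent sample $S_i\sim D_i^m$, or *absent*, in which case $S_i=\emptyset$. To avoid questions of measurability, distributions have finite support. An instance is *realizable* if one $h^*\in\mathcal H$ labels all the $D_i$.

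A *rule* maps the profile $S=(S_1,\dots,S_k)$ to a random classifier, which every agent receives. Expected errors depend only on the mean prediction $p(S,x)\in[-1,1]$, so we identify the rule with $p$. When $I$ is the set of present agents, write
$$\mathrm{cor}(I;D)=\mathbb E_S\,\mathbb E_{(x,y)\sim D}[y\,p(S,x)],\qquad \mathrm{err}(I;D)=\tfrac12\big(1-\mathrm{cor}(I;D)\big).$$

**Definition 1 (Participation).** The *harm* of a rule is the least $\beta\ge0$ such that
$$\mathrm{err}(I\cup\{i\};D_i)\le \mathrm{err}(I;D_i)+\beta$$
for all realizable instances, all $I$ and all $i\notin I$. The rule satisfies *participation* if $\beta=0$. It satisfies *unrestricted participation* if the inequality holds with $\beta=0$ for all instances, realizable or not.

We demand accuracy only when the agents have identical distributions, which makes the lower bounds stronger.

**Definition 2 (Error).** Let $\varepsilon_j$ be the supremum of $\mathrm{err}(I;D)$ over sets $I$ of size $j$ and realizable instances with $D_1=\dots=D_k=D$.

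For a class of VC dimension $d$, ERM has $\varepsilon_j=\tilde O(d/(jm))$ (Blumer et al., 1989).

**Anonymous rules.** Permuting the agents at random before running a rule increases neither its harm nor any $\varepsilon_j$, and it preserves unrestricted participation. In the lower bounds we therefore assume that $p$ is symmetric in the agents.

**Pooled learners.** In Shao (2024, Chapter 4), agents choose their sample sizes and a learner is run on the union of their data. Treating each example as an agent turns such a learner into a rule with $m=1$. Our proofs use only profiles in which all present agents but one share a distribution. Hence the lower bounds for $m=1$ apply to pooled learners already with two contributors.

## 3 Overview of Results

| Class | Examples per agent | Requirement | Conclusion |
|---|---|---|---|
| A class of VC dimension at most $d$ | $m\le d/10-1$ | participation | $\varepsilon_k\ge1/2$ for all $k$ (Thm. 1) |
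| Halfspaces in $\mathbb R^d$ | $m\le d-1$ | unrestricted participation | $\varepsilon_k\ge1/2$ for all $k$ (Thm. 1) |
| Any class of VC dimension $d$ | $m\ge Cd$ | participation | $\varepsilon_k=\tilde O(d/(km))$ is attainable (Prop. 1) |
| Unions of four intervals | $m=1$ | $\varepsilon_k\le1/8$ | harm $\Omega(1/k^2)$ (Thm. 2) |
| Unions of four intervals | any $m$ | participation | $\varepsilon_{k-1}=\Omega(1/(mk^{6/7}))$ (Thm. 2) |
| Any class | $m=1$ | unrestricted participation | learnable iff the margin is positive (Thm. 3) |

In particular, no PAC learner for unions of four intervals induces monotone utilities on all realizable two-agent instances. The monotonicity hypothesis behind the existence theorem of Shao (2024, Chapter 4) therefore cannot be secured for general VC classes by a better choice of learner.

## 4 Agents with Few Samples

Collaboration matters most when each agent has too little data to learn alone. In this regime, participation can rule out learning altogether.

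**Theorem 1.** *For every $m\ge1$ there is a class $\mathcal H_m$ of VC dimension less than $10(m+1)$ such that, for every $k$, every rule satisfying participation has $\varepsilon_k\ge1/2$. Under unrestricted participation, the same conclusion holds for halfspaces in $\mathbb R^{m+1}$.*

We outline the idea here and give the proof in Appendix A. Take a random task on which $m$ examples give no advantage. Let $j$ *ordinary* agents sample from it, and add one *special* agent whose labels are multiplied by independent signs of mean $t$. The model's correlation $g_j(t)$ with the task is a polynomial of degree at most $m$ in $t$.

Suppose that the $j$ ordinary agents alone obtain no advantage. For $t<0$, their participation forces $g_j(t)\ge0$, while the special agent's participation forces $g_j(t)\le0$. So $g_j$ vanishes identically. At $t=1$ the special agent is ordinary, and hence $j+1$ agents obtain no advantage either. To make the instances realizable, we place the flipped labels on a random curve that $m+1$ examples cannot detect.

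The threshold $m=\Theta(d)$ is tight.

**Proposition 1.** *There is a constant $C$ such that, for $m\ge Cd$, every class of VC dimension $d$ has a rule satisfying participation with $\varepsilon_k=\tilde O(d/(km))$.*

*Proof.* If all agents are present, run ERM. Otherwise predict by a fair coin. When $m\ge Cd$, the VC bound shows that the largest error on $D_i$ of a hypothesis consistent with $S_i$ has expectation at most $1/2$. Thus nobody gains by being absent. ∎

This rule relies on a threat, since it discards all the data if one agent is missing. We show next that a rule which tolerates one absentee must lose accuracy, whatever $m$ is.

## 5 Unions of Intervals

**Theorem 2.** *Let $\mathcal H$ be the class of unions of at most four intervals in $\mathbb R$.*

*(a) If $m=1$, every rule with $\varepsilon_k\le1/8$ has harm at least $1/(1024k^2)$.*

*(b) For all $m$ and $k$, every rule satisfying participation has $\varepsilon_{k-1}\ge 1/(200\,m\,k^{6/7})$.*

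Part (a) has a direct reading for an ordinary learner that is accurate at sample size $n$. There are distributions $D,D'$ labeled by the same target such that, given $n-1$ examples from $D$, one more example from $D'$ raises the expected error on $D'$ by $\Omega(1/n^2)$. Part (b) shows that participation costs a factor $k^{1/7}$ relative to ERM, up to logarithms. Yet this same class can be learned robustly against an adversary who injects correctly labeled examples (Shao, 2024, Chapter 10).

The proof is in Appendix B. Participation implies that a randomly labeled example has almost no average effect on predictions elsewhere. For an order-invariant rule, a positive example has the same effect at either end of a positive interval. So a negative example must also have almost the same effect at either end. We can therefore move negative mass across a positive interval while barely changing the prediction at a point $x^*$. Such moves transform the pattern $+\,-\,x^*\,-\,+$ into $-\,+\,x^*\,+\,-$, which an accurate rule must distinguish from it.

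## 6 Classes That Avoid the Paradox

A class has *margin* $\gamma$ if there are vectors $\phi(x)$ and $w_h$ in the unit ball of a Hilbert space with $h(x)\langle w_h,\phi(x)\rangle\ge\gamma$ for all $x\in\mathcal X$ and $h\in\mathcal H$.

**Theorem 3.** *For $m=1$ and any class $\mathcal H$, the following are equivalent.*

1. *For some $k$, some rule with unrestricted participation has $\varepsilon_k<1/2$.*
2. *$\mathcal H$ has a positive margin.*
3. *For every $\varepsilon>0$ and all large $k$, some rule with unrestricted participation has $\varepsilon_k\le\varepsilon$.*

*Moreover, such a rule with $\varepsilon_k\le(1-\alpha)/2$, where $\alpha>0$, implies margin $\alpha\,2^{-k/2-1}$.*

For necessity, we show that the rule's response to a single example is a positive semidefinite kernel, which supplies the embedding. For sufficiency, we reduce to finitely many classifiers and weight them by an unbiased estimator of a polynomial approximation to softmax. Because the estimator is unbiased, each agent's gain is exactly a nonnegative quadratic form. The proof is in Appendix C.

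## 7 Discussion and Open Problems

A shared model can give an agent a reason to withhold correct data even when contributing is free. Three questions remain open.

- Theorem 3 concerns unrestricted participation. What characterizes participation on realizable instances? The answer must include thresholds, for which predicting the smallest consistent positive set never introduces a new mistake.
- What is the smallest possible harm in Theorem 2(a)? Running ERM on the data of a constant number of randomly chosen agents gives $O(1/k)$, against our $\Omega(1/k^2)$.
- We do not know the right exponent in Theorem 2(b). Is there a VC class for which participation forces $\varepsilon_{k-1}=\Omega(1/m)$ for all $k$ and $m$?

## A Proof of Theorem 1

**Construction of the class.** Let $\mathbb F$ be the algebraic closure of $\mathbb F_2$, and let $\mathcal X=\mathbb F^3$. For a polynomial $P$ over $\mathbb F$ of degree at most $m$, set $f_P(s,u)=+1$ if $u=P(s)$, and $f_P(s,u)=-1$ otherwise. Let $\mathcal H_m$ consist of the functions
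$$h_{P,Q}(s,u,w)=-f_P(s,u)\,f_Q(s,w).$$
Thus $h_{P,Q}$ agrees with $f_P$ except where $w=Q(s)$.

Any $m+1$ positive points determine $P$, so $\{f_P\}$ has VC dimension at most $m+1$. By Sauer's lemma, $\mathcal H_m$ induces at most $(10e)^{2(m+1)}<2^{10(m+1)}$ labelings on any $10(m+1)$ points. This proves the bound on its VC dimension.

**Construction of the distributions.** Let $q$ be a power of two. Draw $P$ and $Q$ independently and uniformly from the polynomials over $\mathbb F_q$ of degree at most $m$. For $t\in[-1,1]$, generate an example from $D^t$ as follows.

1. Independently draw a uniform $s\in\mathbb F_q$, a fair sign $\sigma$, and a sign $\rho$ of mean $t$.
2. If $\sigma=+1$, set $u=P(s)$. Otherwise draw $u$ uniformly from $\mathbb F_q\setminus\{P(s)\}$.
3. If $\rho=-1$, set $w=Q(s)$. Otherwise draw $w$ uniformly from $\mathbb F_q\setminus\{Q(s)\}$.
4. Output $(s,u,w)$ with label $\sigma\rho$.

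All the $D^t$ are labeled by $h_{P,Q}$. Define $\tilde D^t$ in the same way, except that $w$ is uniform on $\mathbb F_q$ and independent of everything else. Below, $o(1)$ refers to $q\to\infty$ with $k$ and $m$ fixed.

**Claim 1.** *Draw the samples of at most $k$ agents, all but at most one with parameter $t=1$, and a test example with any parameter. Averaged over $P$ and $Q$, their joint laws under $D$ and under $\tilde D$ are within total variation distance $o(1)$.*

*Proof.* Drawing $w$ from all of $\mathbb F_q$ whenever $\rho=+1$ changes the law by at most $(km+1)/q$. At most $m+1$ examples have $\rho=-1$. With probability $1-o(1)$ their values of $s$ are distinct. In that case, by interpolation, their values $Q(s)$ are independent and uniform. ∎

Apply the same argument to $P$ in place of $Q$. It shows that, for any $m+1$ examples from the distributions $\tilde D^t$, the coordinates $u$ are within $o(1)$ of being uniform and independent of everything else. This gives the following.

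**Claim 2.** *Under $\tilde D$, if at most one agent is present, the rule's correlation on $\tilde D^1$, averaged over $P$, is $o(1)$.*

**Consequences of participation.** Let $a_j$ be the correlation on $\tilde D^1$, averaged over $P$, when $j$ ordinary agents with distribution $\tilde D^1$ are present. For $j<k$, let $g_j(t)$ be the same quantity when a special agent with distribution $\tilde D^t$ is also present.

The law of each of her $m$ examples is affine in $t$. So $g_j$ is a polynomial of degree at most $m$, bounded by $1$ on $[-1,1]$. Pass to a subsequence of $q$ along which all $a_j$ and $g_j$ converge, and use the same symbols for the limits. Anonymity and Claim 2 give
$$g_j(1)=a_{j+1},\qquad a_0=0,\qquad g_0\equiv0. \tag{1}$$

Under $\tilde D^t$, the sign $\rho$ of a test example is independent of everything the rule sees. Hence the correlation on $\tilde D^t$ is $t$ times the correlation on $\tilde D^1$.

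Now average the participation inequalities for the realizable instances over $P$ and $Q$, and apply Claim 1. For an ordinary agent ($j\ge1$) and for the special agent ($j\ge0$), respectively, we obtain
$$g_j(t)\ge g_{j-1}(t),\qquad t\,g_j(t)\ge t\,a_j. \tag{2}$$
Together, (1) and (2) give
$$0\le g_j(t)\le a_j\qquad\text{for all }t\in[-1,0).$$
If $a_j=0$, the polynomial $g_j$ vanishes on an interval, so $a_{j+1}=g_j(1)=0$. By induction, $a_k=0$. By Claim 1, the average error on $D^1$ with $k$ ordinary agents therefore tends to $1/2$ along the subsequence. Thus $\varepsilon_k\ge1/2$.

**Halfspaces.** Under unrestricted participation, (2) holds for label noise directly, so we need only a task satisfying Claim 2.

Let $P$ have degree at most $m$, with independent coefficients uniform in $\{1,\dots,M\}$, and let $W=(q!)^m$. Draw $s$ uniformly from $\{1,\dots,q\}$, and draw $\sigma,\rho$ as before. Set $u=P(s)+W\sigma$, and output $(s,s^2,\dots,s^m,u)$ with label $\sigma\rho$. For $t=1$ the label is $\mathrm{sign}(u-P(s))$, which is a halfspace.

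Fix distinct $s_1,\dots,s_{m+1}$ and any signs $\sigma_i$. The polynomial interpolating the values $W\sigma_i$ has integer coefficients, because every Lagrange denominator divides $W$. These coefficients are bounded in terms of $q$ and $m$. If $M$ grows fast enough with $q$, adding this polynomial changes the law of $P$ by $o(1)$. Thus the unlabeled points are within $o(1)$ of being independent of the signs $\sigma_i$, which gives Claim 2. The rest of the proof is unchanged. ∎

## B Proof of Theorem 2

Let $p$ be an anonymous rule with harm $\beta$ and errors $\varepsilon_j$.

**Reduction to an order-invariant rule.** The *type* of a pair $(S,x)$ records which agents are present, the labels, and the relative order of all the points, including ties. There are finitely many types, and a pair is determined by its type and its set of points.

By the infinite Ramsey theorem, for each $\xi>0$ there is an infinite set $X_\xi\subseteq\mathbb N$ on which $p$ is within $\xi$ of a function of the type. Along some sequence $\xi\to0$, these functions converge to an anonymous rule $\bar p$ that depends only on the type.

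A *step instance* consists of finitely many disjoint labeled intervals, at most four of them positive. Each agent's distribution is a mixture of the uniform distributions on these intervals. Replace each interval by $M$ points of $X_\xi$, keeping the intervals in order. This gives a realizable instance of finite support. As $M\to\infty$, the law of the type converges to its law in the step instance. Hence, on step instances, $\bar p$ has harm at most $\beta$ and errors at most $\varepsilon_j$. We work with $\bar p$ from now on.

**A path of distributions.** Fix disjoint intervals, from left to right,
$$B_1,\ G_1,\ B_2,\ G_2,\ B_3,\ G_3,\ B_4,\ G_4,\ B_5,\ G_5,\ B_6 .$$
Label the blocks $B_1,\dots,B_6$ by $-,+,-,-,+,-$, and identify each block with the labeled uniform distribution on it. Let $G_j^\pm$ be the uniform distribution on the gap $G_j$ with label $\pm1$. Fix $x^*\in G_3$. Let $V(\mu)$ be the mean prediction at $x^*$ when all $k$ agents are present with distribution $\mu$.

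Fix $\tau\in(0,1]$ with $\tau\ge8\varepsilon_k$. For a probability vector $z\in\mathbb R^4$ and $s\in[0,1]$, let $\mu_s$ give the six blocks the masses
$$1-\tau+s\tau z_2,\quad \tau z_1,\quad (1-s)\tau z_2,\quad (1-s)\tau z_3,\quad \tau z_4,\quad s\tau z_3 .$$

**Lemma 1.** *For some $z$, we have $V(\mu_1)-V(\mu_0)\ge1/2$.*

*Proof.* Put negative mass $1-\tau$ uniformly on $[-2,-1]$, and mass $\tau$ uniformly on $[0,1]$. Cut $[0,1]$ at two independent uniform points, and label the three pieces $+,-,+$.

A uniform test point of $[0,1]$ falls in the middle piece with probability $1/3$. Given this event, the four spacings $z$ formed by the cuts and the test point are uniform on the simplex. By order invariance, the mean prediction at the test point is $V(\mu_0)$. Hence
$$\frac\tau3\cdot\frac{1+\mathbb E_zV(\mu_0)}2\le\varepsilon_k .$$
The labels $-,+,-$ and the spacings $(z_2,z_1,z_4,z_3)$ likewise give $\frac\tau3\cdot\frac{1-\mathbb E_zV(\mu_1)}2\le\varepsilon_k$. So $\mathbb E_z[V(\mu_1)-V(\mu_0)]\ge2-12\varepsilon_k/\tau\ge1/2$. ∎

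Fix such a $z$. By the mean value theorem, there is a point $\mu=\mu_s$ of the path at which $\frac{d}{ds}V(\mu_s)\ge1/2$.

Let $k-1$ agents be present with distribution $\mu$. Write $R(\nu)$ for the mean prediction at $x^*$ when the last agent is present with distribution $\nu$, and $R_\emptyset$ for the same quantity when she is absent. Define
$$L(\nu)=\frac{d}{d\eta}R\big((1-\eta)\mu+\eta\nu\big)\Big|_{\eta=0}.$$
This is affine in $\nu$, and involves only samples with at most one example from $\nu$.

For $j\in\{1,2,4,5\}$, let $N_j$ be uniform on $G_j$, with one half of the gap labeled $+1$ and the other half $-1$. A fair coin decides whether the left half or the right half is positive. For either outcome, order invariance gives $L(N_j)=\frac12\big(L(G_j^+)+L(G_j^-)\big)$.

**Lemma 2.** *There are $j,j'$ with $L(N_j)-L(N_{j'})\ge 1/(4k\tau)$.*

*Proof.* By anonymity and the product rule, the derivative of $V((1-\eta)\mu+\eta\nu)$ at $\eta=0$ is $kL(\nu)$. In particular,
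$$\tfrac{d}{ds}V(\mu_s)=k\tau\big[z_2\big(L(B_1)-L(B_3)\big)+z_3\big(L(B_6)-L(B_4)\big)\big].$$

The distributions $(1-\eta)\mu+\eta B_1$ and $(1-\eta)\mu+\eta G_1^-$ induce the same law on types with test point $x^*$. They therefore have the same value of $V$, and so $L(B_1)=L(G_1^-)$. In the same way, $L(B_3)=L(G_2^-)$ and $L(G_1^+)=L(B_2)=L(G_2^+)$. It follows that
$$L(B_1)-L(B_3)=2\big(L(N_1)-L(N_2)\big).$$
Similarly, $L(B_6)-L(B_4)=2\big(L(N_5)-L(N_4)\big)$. The lemma follows because the derivative is at least $1/2$ and $z_2+z_3\le1$. ∎

**The effect of random labels.** Fix $\eta\in(0,1]$, and define
$$\Delta_j=\mathbb E\,R\big((1-\eta)\mu+\eta N_j\big)-R_\emptyset,$$
where the expectation is over the coin defining $N_j$.

**Lemma 3.** *For each $j$, we have $\Delta_j^2\le\Gamma$, where*
$$\Gamma=16m\big(\beta+(1-\eta)\varepsilon_{k-1}\big)+4m^2(m-1)\eta^3 .$$

*Proof.* Let $T$ be $G_3^-$ if $\Delta_j\ge0$, and $G_3^+$ otherwise. Set $\zeta=|\Delta_j|/(4m)\le1/2$. Give the last agent the distribution
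$$(1-\zeta)\big((1-\eta)\mu+\eta N_j\big)+\zeta T .$$
At most four intervals are positive, so this is a step instance. Her gain in correlation from being present, averaged over the coin, is therefore at least $-2\beta$. We bound the gain from above according to the source of her test example.

- *From $\mu$, with probability at most $1-\eta$.* Without her, the correlation is at least $1-2\varepsilon_{k-1}$. So she gains at most $2\varepsilon_{k-1}$.
- *From $N_j$, with probability at most $\eta$.* If no training example lies in $G_j$, the prediction is constant on $G_j$ and the correlation is zero. If exactly one does, then its label, the test label and their relative order are three independent fair bits. The correlation is again zero. So she gains at most the probability of having two or more examples in $G_j$, which is at most $\binom m2\eta^2$.
- *From $T$, with probability $\zeta$.* With probability at least $1-m\zeta$, none of her examples comes from $T$. Given this event, the mean prediction on $G_3$ is $R_\emptyset+\Delta_j$. So she gains at most $-|\Delta_j|+2m\zeta$.

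Combining the three cases gives
$$\frac{\Delta_j^2}{8m}=\zeta|\Delta_j|-2m\zeta^2\le2\beta+2(1-\eta)\varepsilon_{k-1}+\binom m2\eta^3 .\qquad∎$$

**Completing the proof.** The second derivative of $\eta\mapsto R((1-\eta)\mu+\eta N_j)$ is at most $4m(m-1)$ in absolute value, since predictions lie in $[-1,1]$. Taylor's theorem gives
$$\big|\eta\big(L(N_j)-L(N_{j'})\big)-(\Delta_j-\Delta_{j'})\big|\le4m(m-1)\eta^2 .$$
With Lemmas 2 and 3, this yields
$$\frac1{4k\tau}\le\frac{2\sqrt\Gamma}{\eta}+4m(m-1)\eta. \tag{3}$$

For part (a), take $m=\tau=\eta=1$. Then (3) reads $1/(4k)\le8\sqrt\beta$, so $\beta\ge1/(1024k^2)$.

For part (b), we have $\beta=0$, and participation gives $\varepsilon_k\le\varepsilon_{k-1}$. Suppose that $\varepsilon_{k-1}\le E/m$, where $E=k^{-6/7}/200$. Take $\tau=8E/m$ and $\eta=E^{1/3}/m$. Then $\Gamma\le20E$, and (3) gives
$$\frac1{32kE}\le2\sqrt{20}\,E^{1/6}+4E^{1/3}\le13E^{1/6}.$$
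Thus $kE^{7/6}\ge1/416$. But $kE^{7/6}=200^{-7/6}<1/480$, a contradiction. ∎

## C Proof of Theorem 3

Condition 3 clearly implies condition 1.

### C.1 From participation to a margin

Let $p$ be an anonymous rule with unrestricted participation and $\varepsilon_k\le(1-\alpha)/2$. Write $p_0(x)$ for its prediction when nobody is present. Write $p(x\mid x',y)$ for its prediction when the only example is $(x',y)$, and define
$$K(x,x')=\tfrac12\big(p(x\mid x',+1)-p(x\mid x',-1)\big)\in[-1,1].$$

Take any finitely supported distribution $\lambda$ on $\mathcal X$ and any $f:\mathcal X\to\{\pm1\}$. Put $v(x)=\lambda(x)f(x)$. Let $D^t$ draw $x\sim\lambda$ and label it $\rho f(x)$, where $\rho$ is an independent sign of mean $t$. Define $a_j$ and $g_j$ from these distributions as in Appendix A. Then $g_j$ is affine, $g_j(1)=a_{j+1}$, and (2) holds exactly.

The inequality $t(g_j(t)-a_j)\ge0$ holds for both signs of $t$. So $g_j(0)=a_j$, and $g_j$ has nonnegative slope. For $j=0$ this gives
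$$g_0(t)=a_0+t\kappa,\qquad a_0=\sum_xv(x)p_0(x),\qquad\kappa=v^\top Kv\ge0 .$$
Every finitely supported real vector is a multiple of some such $v$. Hence $(K+K^\top)/2$ is positive semidefinite. Its diagonal entries are at most $1$, so it is the Gram matrix of vectors $\psi(x)$ of norm at most $1$.

By (2), $g_j(-1)\ge g_0(-1)=a_0-\kappa$. Since $g_j$ is affine,
$$a_{j+1}=2a_j-g_j(-1)\le2a_j-a_0+\kappa .$$
By induction, $a_k-a_0\le(2^k-1)\kappa$.

Now let $f=h\in\mathcal H$, so that $a_k\ge\alpha$. Then $a_0\ge\alpha/2$ or $\kappa\ge\alpha2^{-k-1}$. Set $\phi(x)=(p_0(x),\psi(x))/\sqrt2$. In both cases,
$$\Big\|\sum_x\lambda(x)h(x)\phi(x)\Big\|^2=\frac{a_0^2+\kappa}2\ge\alpha^22^{-k-2}.$$
This holds for every $\lambda$. So the point $c_h$ of least norm in the closed convex hull of $\{h(x)\phi(x):x\in\mathcal X\}$ has $\|c_h\|\ge\alpha2^{-k/2-1}$. By minimality, $\langle c_h,h(x)\phi(x)\rangle\ge\|c_h\|^2$ for all $x$. Taking $w_h=c_h/\|c_h\|$ gives the claimed margin.

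### C.2 From a margin to participation

**Lemma 4.** *Fix $N$ and $\varepsilon>0$, and let $k$ be sufficiently large in terms of them. For any classifiers $f_1,\dots,f_N$, there is a rule with unrestricted participation and the following guarantee. When all $k$ agents are present with a common distribution, its error exceeds that of the best $f_l$ by at most $\varepsilon$.*

*Proof.* For small $\eta>0$ and large $b$, consider the map
$$u\mapsto(1-2\eta)\,\mathrm{softmax}(bu)+\eta u/N$$
on $[-1,1]^N$. Its $\ell_1$ norm is at most $1-\eta$. Its Jacobian is at least $(\eta/N)I$ in the semidefinite order, because softmax is the gradient of a convex function. Its inner product with $u$ is at least $\max_lu_l-2\eta-(\ln N)/b$.

Approximate this map in $C^1$ by a polynomial map $\Psi$. We can ensure that, throughout the cube,
$$\|\Psi(u)\|_1<1,\qquad D\Psi(u)+D\Psi(u)^\top\succ0,\qquad\langle\Psi(u),u\rangle>\max_lu_l-2\varepsilon. \tag{4}$$

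Define $F(v_1,\dots,v_k)$ by replacing each monomial $u_{l_1}\cdots u_{l_r}$ of $\Psi$ by the average of $v_{i_1,l_1}\cdots v_{i_r,l_r}$ over distinct $i_1,\dots,i_r$. Then $F$ is affine in each $v_i$, and $F(u,\dots,u)=\Psi(u)$.

Let $\bar v$ be the mean of the $v_i$. Only an $O(1/k)$ fraction of index tuples contain a repetition, so $F=\Psi(\bar v)+O(1/k)$ uniformly over $v_i\in[-1,1]^N$. The matrix $k\,\partial F/\partial v_i$ is the same construction applied to $D\Psi$ and the other $k-1$ vectors. It therefore equals $D\Psi(\bar v)+O(1/k)$. By (4) and compactness, for large $k$ we have $\|F\|_1\le1$ and $z^\top(\partial F/\partial v_i)z\ge0$ for all $z$.

The rule is as follows. If agent $i$ contributes $(x_i,y_i)$, set $v_i=(y_if_l(x_i))_{l\le N}$. If she is absent, set $v_i=0$. Predict with mean
$$p(S,x)=\sum_lF_l(v_1,\dots,v_k)\,f_l(x)\in[-1,1].$$

Let $u_i$ be the vector of correlations of the $f_l$ on $D_i$. The $v_i$ are independent and $F$ is affine in each. So $\mathbb EF$ is obtained by substituting $u_i$ for each present agent and $0$ for each absent one. Agent $i$'s correlation is $\langle\mathbb EF,u_i\rangle$. Her presence thus increases it by $u_i^\top(\partial F/\partial v_i)u_i\ge0$.

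If all agents are present with the same vector $u$, the correlation is $\langle\Psi(u),u\rangle>\max_lu_l-2\varepsilon$. ∎

Suppose now that $\mathcal H$ has margin $\gamma>0$. For an odd integer $r$, let $\omega_1,\dots,\omega_r$ be independent centered Gaussian processes on the Hilbert space, with covariance given by the inner product. Let $\mathcal F$ consist of the $2^r$ classifiers
$$x\mapsto\mathrm{sign}\sum_{l=1}^rb_l\,\mathrm{sign}\,\omega_l(\phi(x)),\qquad b\in\{\pm1\}^r .$$

For $h\in\mathcal H$, take $b_l=\mathrm{sign}\,\omega_l(w_h)$. At each $x$, the $r$ summands multiplied by $h(x)$ are independent signs with mean at least $\frac2\pi\arcsin\gamma\ge2\gamma/\pi$. By Hoeffding's inequality, this classifier disagrees with $h$ at $x$ with probability at most $e^{-2r\gamma^2/\pi^2}$. Choose $r$ so that this is at most $\varepsilon/2$.

Draw $\mathcal F$ independently of the data, and apply Lemma 4 with $N=2^r$ and accuracy $\varepsilon/2$. Unrestricted participation holds for every draw of $\mathcal F$, and hence for the resulting randomized rule. Its error satisfies $\varepsilon_k\le\varepsilon$. ∎
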